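# Root-n and Minimax Generalization Bounds for Continuous Treatments under Smooth Covariate Shift

Claude

*Autonomous unpublished manuscript*

## A Related Work

### A.1 Generalization bounds for binary and continuous treatments

In observational data the covariate distribution changes with the treatment, so the factual loss of a hypothesis differs from its loss on the whole population. For binary treatments, Shalit et al. [1] bound the difference by an Integral Probability Metric (IPM), and Johansson et al. [2] reduce the IPM with learned weights. Wang et al. [3] extend this approach to continuous treatments and derive the algorithm ADMIT. They assume that the expected loss at each treatment lies in a class $\mathcal G$, and that the covariate distribution is Lipschitz in the treatment with respect to $\mathrm{IPM}_{\mathcal G}$. This paper determines the optimal rate of a generalization bound under those two conditions when the densities are bounded.

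Other work penalizes a joint discrepancy between covariates and treatment [4, 5, 6, 7]. Recent sharp guarantees for weighting and kernel methods use regularity of the outcome in the treatment. Kim and Wang [8] obtain minimax rates for the average dose-response function (ADRF) when the regression lies in a reproducing kernel Hilbert space (RKHS) on the joint space. Sengupta and Imai [9] obtain root-$n$ policy evaluation by balancing within treatment bins, given a finite basis whose coefficients are continuous in the dose. These results do not cover the model of [3], where the loss may be merely measurable in the treatment and the covariate density merely measurable in the covariates.

### A.2 Connection with domain adaptation and functional estimation

Our weights come from stochastic gradient steps on the least-squares importance criterion of Kanamori et al. [10]. Zhang et al. [11] use online updates to track a drifting density ratio. Here the ratio need not be recovered, because only the mean of the random weights has to balance the covariates. This use of small bias in place of small error follows Robins et al. [12] and Newey and Robins [13].

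Repairing a fine approximation on coarser spaces is a multigrid idea [14], and trading resolution between two variables is the idea behind sparse grids [15]. Our minimax lower bound uses moment matching [16], which Aronow and Lopatto [17] have applied to rough designs in variance estimation.

### A.3 Theoretical connection between the new bound and ADMIT

Theorem 1 of [3] reduces the ADRF error to the average marginal loss $R(f)=\mathbb E_T[\epsilon(f_T)]$. The main result, Theorem 3 of [3], is

$$\epsilon(f_t)\le \epsilon_w(f_t\mid T=t)+\mathrm{IPM}_{\Delta max}+O_p(\alpha n^{-1/3})+\alpha\delta. \tag{1}$$

Its finite-sample form adds a term of order $(n\delta)^{-1/2}$, so the remainder is an IPM term plus at least $n^{-1/3}$.

We construct weights $w_i$ from the covariates and treatments alone such that

$$\Big|R(f)-\frac1n\sum_i w_iL\big(Y_i,f_{T_i}(X_i)\big)\Big|=O_p(\Psi_n).$$

This bound is two-sided and has **no IPM term** (Theorems 1 and 2). Under the Lipschitz shift assumption of [3], with $d$ covariates, the rates are as follows.

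| Class $\mathcal G$ | $\Psi_n$ | Lower bound (Theorem 3) |
|---|---|---|
| Hölder or Sobolev, $s>d$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Hölder or Sobolev, $s\le d$ | $n^{-s/(s+d)+o(1)}$ | $n^{-s/(s+d)-o(1)}$ |
| Gaussian RKHS, as used by ADMIT | $n^{-1/2+o(1)}$ | $n^{-1/2}$ |

For every Matérn or Gaussian kernel, the entire remainder is polynomially smaller than $n^{-1/3}$. For $\beta$-Hölder shift and smoothness $s$, the minimax exponent is $\min\{\beta/2,\ \beta s/(s+\beta d)\}$.

A sharper analysis of the IPM term cannot give the root-$n$ rate. For Hölder and Sobolev classes, Theorem 4 shows that every learned weight function leaves a worst-case average IPM of order at least $n^{-1/4}$. Our rate is faster whenever $s>d/3$. The same obstruction applies to a joint IPM as in [4, 5] whose test class contains all functions with $g(t,\cdot)\in\mathcal G$.

The improvement has a cost. We use bounded losses, quantitative overlap (Assumption 2) and the classes in the table, whereas (1) allows any $\mathcal G$ and absorbs poor overlap into its IPM term. The weights may be negative, and their tuning uses the smoothness and overlap constants. Optimality is claimed for $R(f)$, not for the ADRF itself.

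## B Proofs

Let $X\in[0,1]^d$ and $T\in[0,1]$. Write $\varpi$ for the density of $T$, $p_t$ for the density of $X$ given $T=t$, and $p$ for the density of $X$. For a loss $L$ with values in $[0,1]$ and a hypothesis $f=(f_t)$, put

$$l_t(x)=\mathbb E[L(Y^t,f_t(x))\mid X=x],\qquad \epsilon(f_t)=\int l_t\,p,\qquad R(f)=\mathbb E_T[\epsilon(f_T)].$$

We write $\mathrm{IPM}_{\mathcal G}(h,h')=\sup_{g\in\mathcal G}|\int g(h-h')|$, also for signed $h,h'$.

**Assumption 1.** *Consistency and unconfoundedness hold, so that $\mathbb E[L(Y,f_T(X))\mid X,T]=l_T(X)$. The function $l$ is jointly measurable, and $l_t\in\mathcal G$ for every $t$.*

**Assumption 2.** *For some $\Lambda>1$, we have $\Lambda^{-1}\le p_t(x)\le\Lambda$ and $\varpi(t)\ge\Lambda^{-1}$ for all $t,x$.*

**Assumption 3.** *For some $\alpha>0$ and $0<\beta\le1$, we have $\mathrm{IPM}_{\mathcal G}(p_t,p_{t'})\le\alpha|t-t'|^\beta$ for all $t,t'$.*

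The case $\beta=1$ is Assumption 3 of [3]. The class $\mathcal G$ is a centered ball of fixed radius in one of three spaces.

- **(H)** The Hölder space of order $s>0$. Put $q=\infty$. Order $s=1$ means Lipschitz, and its IPM is equivalent to the Wasserstein distance.
- **(S)** The Sobolev space $H^s$, $s>0$. Put $q=2$. For $s>d/2$ this is a Matérn RKHS.
- **(G)** The RKHS of $\exp(-|x-y|^2/2\sigma^2)$. Put $q=2$.

Let $q'$ be the conjugate exponent. Function norms and inner products refer to Lebesgue measure. Constants $c,C>0$ may change between occurrences and depend only on $d,\mathcal G,\Lambda,\alpha,\beta$. Throughout, $n$ is sufficiently large.

Let $\mathcal V_j$ be the piecewise polynomials of degree at most $\lfloor s\rfloor$ on the dyadic cubes of side $2^{-j}$. In cases (H) and (S) we use two standard facts:

$$\inf_{v\in\mathcal V_j}\|g-v\|_q\le C2^{-sj}\quad\text{for } g\in\mathcal G, \tag{2}$$

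$$g\text{ smooth},\ \ \|\partial^\iota g\|_q\le 2^{J|\iota|}\text{ for }|\iota|\le\lfloor s\rfloor+1\quad\Longrightarrow\quad g\in C2^{sJ}\mathcal G. \tag{3}$$

The first is Taylor's theorem or the Bramble–Hilbert lemma [18]. The second is interpolation between $L_q$ and $W_q^{\lfloor s\rfloor+1}$ [19].

**Approximation spaces.** Fix integers $0=j_0<\dots<j_K=J$.

In cases (H) and (S), let $V_k=\mathcal V_{j_k}$. Fix a nonzero $\chi_0\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, and set

$$\chi(x)=\chi_0(2^Jx\bmod 1),\quad D_k=2^{dj_k},\quad a_0=1,\quad a_{k+1}=2^{-sj_k},\quad b_k=2^{sJ}.$$

In case (G), take $j_k=k$ and $\omega(x)=e^{-|x|^2/2\sigma^2}$. Let $V_k$ consist of $\omega$ times the polynomials of degree at most $k$. For a large constant $C_1$, set

$$\chi=\frac{\min\omega}{\omega},\quad D_k=(k+1)^{2d},\quad a_k=\frac{C_1^{K+1}}{\sqrt{k!}},\quad b_k=C_1^{K+1}\sqrt{K!\,k!}.$$

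In every case the spaces are nested, $a_k$ is nonincreasing, and

$$\sum_{k'\ge k}a_{k'}\le Ca_k,\qquad a_{k+1}/a_k\ge e^{-C(1+j_k)}. \tag{4}$$

Let $\Pi_k$ be the orthogonal projection onto $V_k$, with kernel $\Pi_k(x,y)$, and let $\Pi_{-1}=0$. For $h$ with values in $[\Lambda^{-1},\Lambda]$, define $B_hv=\Lambda^{-1}\Pi_k(\chi hv)$ on $V_k$. Call an exponent $\rho$ *admissible* if $\rho\in[1,\infty]$ in cases (H) and (S), or $\rho=2$ in case (G).

**Lemma 1.** *There is a constant $\theta\in(0,1)$ such that the following hold.*

1. *$\int\chi v^2\ge c\int v^2$ for $v\in V_K$, and $\Pi_k(x,x)\le CD_k$.*
2. *$\|g-\Pi_{k-1}g\|_q\le Ca_k$ for $g\in\mathcal G$ and $0\le k\le K+1$.*
3. *$\chi uv\in Cb_k\|u\|_\infty\|v\|_q\,\mathcal G$ for $u\in V_K$ and $v\in V_k$.*
4. *For admissible $\rho$, $\|\Pi_k\|_{\rho\to\rho}\le C$, and any product of $m$ operators of the form $I-B_h$ has $L_\rho$ norm at most $C\theta^m$ on $V_k$.*

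*Proof.* Given part 1, $B_h$ is self-adjoint with spectrum in $[c/\Lambda^2,1]$. This gives part 4 for $\rho=2$.

In cases (H) and (S), all norms on the polynomials of a fixed degree on the unit cube are equivalent. Rescaling gives part 1 and the bound on $\Pi_k$. Part 2 then follows from (2). The operators $B_h$ act separately on each cube of level $j_k$. On each cube, pass from $L_\rho$ to $L_2$ before the product and back after it. This proves part 4.

Since $\chi$ vanishes near the faces of the cubes of level $J$, the function $\chi uv$ is smooth. Rescaling gives $\|\partial^\iota(\chi uv)\|_q\le C2^{J|\iota|}\|uv\|_q$, so part 3 follows from (3).

In case (G), expanding $e^{x\cdot y/\sigma^2}$ shows that the RKHS consists of the sums $\sum c_\iota e_\iota$, with norm $\|c\|_{\ell_2}$, where $e_\iota=\omega x^\iota/(\sigma^{|\iota|}\sqrt{\iota!})$. We have

$$\sum_{|\iota|\ge k}e_\iota(x)^2\le\sum_{m\ge k}\frac{(d/\sigma^2)^m}{m!}\le \frac{C^{k+1}}{k!},$$

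so Cauchy–Schwarz gives part 2.

The orthonormal Legendre polynomial of degree $m$ on $[0,1]$ has supremum norm $\sqrt{2m+1}$, and its monomial coefficients have absolute sum at most $C^{m+1}$. The first fact gives part 1, because $\omega$ and $\chi$ are bounded below. For part 3, write $\chi uv=\omega P$, where $\deg P\le K+k$ and $\|P\|_2\le C\|u\|_\infty\|v\|_2$. By the second fact, the RKHS norm of $\omega P$ is at most $C^{K+1}\sqrt{(K+k)!}\,\|P\|_2$. Finally, $(K+k)!\le4^KK!\,k!$. □

**The weights.** Take $2n$ i.i.d. units. Sort the first $n$ so that $T_1\le\dots\le T_n$, and denote the covariates of the others by $X'_1,\dots,X'_n$. For large integer constants $A$ and $\Gamma$, put

$$A_k=A(1+j_k),\qquad m_k=\Gamma^{k+1}A_kD_k,\qquad M_k=\sum_{k'\le k}A_{k'}m_{k'},\qquad M=M_K.$$

Fix $i>M$, and cut $i-M,\dots,i-1$ into consecutive blocks $I_1,\dots,I_N$. The first $A_K$ blocks have size $m_K$ and form *stage $K$*. The next $A_{K-1}$ have size $m_{K-1}$, and so on down to stage $0$. Write $k=k(\nu)$ for the stage of block $\nu$. Starting from $u_0=0$, set

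$$u_\nu=u_{\nu-1}+\frac1{\Lambda m_k}\sum_{e\in I_\nu}\Big[\Pi_k(\cdot,X'_e)-\Pi_k(\cdot,X_e)\,\chi(X_e)\,u_{\nu-1}(X_e)\Big]. \tag{5}$$

Define

$$w_i=\chi(X_i)u_N(X_i),\qquad L_i=L(Y_i,f_{T_i}(X_i)),\qquad \widehat R(f)=\frac1n\sum_{i>M}w_iL_i.$$

Fine features are balanced first, using many units. Coarser features are then rebalanced using units whose treatments are ever closer to $T_i$.

Until the end of Lemma 4, expectations are conditional on $\mathbf T=(T_1,\dots,T_n)$. The units are then independent, with $X_e\sim p_{T_e}$. We suppress $i$ where possible. Let $h_\nu$ be the average of $p_{T_e}$ over $I_\nu$. Since the blocks are disjoint, $\bar u_\nu=\mathbb Eu_\nu$ satisfies

$$\bar u_\nu=S_\nu\bar u_{\nu-1}+\Lambda^{-1}\Pi_kp,\qquad S_\nu u=u-\Lambda^{-1}\Pi_k(\chi h_\nu u). \tag{6}$$

We also define

$$\Delta_{i,k}=\alpha(T_i-T_{i-M_k})^\beta,\qquad v_{i,\nu}=\Lambda^{-1}\Pi_{k(\nu)}S_{\nu+1}^*\cdots S_N^*(\chi p_{T_i}l_{T_i}),$$

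$$U=1+\max_{i,\nu}\|\bar u_{i,\nu}\|_\infty,\qquad H=1+\sum_\nu\max_i\|v_{i,\nu}\|_2.$$

**Lemma 2.** *For admissible $\rho$ and any functions $h_\nu$ with values in $[\Lambda^{-1},\Lambda]$,*

$$\|S_{\nu'}\cdots S_{\nu+1}\|_{\rho\to\rho}\le C^{k(\nu)+1}\qquad(\nu'\ge\nu). \tag{7}$$

*During one stage, $1+\|\bar u_\nu\|_\rho$ grows by at most a factor $C$. These two constants do not depend on $A$ or $\Gamma$. Consequently, $U\le C^{K+1}$ and $H\le C^{K+1}(1+J)$.*

*Proof.* A run of (6) inside stage $k$ that starts at $u$ has iterates $u+y$ with $y\in V_k$. Initially $y=0$, and each step sends

$$y\mapsto(I-B_{h_\nu})y+\Lambda^{-1}\Pi_k(p-\chi h_\nu u).$$

Lemma 1(4) and a geometric series give $\|y\|_\rho\le C(\|p\|_\rho+\|u\|_\rho)$. Dropping $p$ and multiplying over stages gives (7). The bounds on $U$ and $H$ follow. In case (G) we use $\|u\|_\infty\le C\sqrt{D_K}\|u\|_2$ for $u\in V_K$. □

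The next lemma bounds the imbalance left by the mean weight function.

**Lemma 3.** *If $A$ is large enough, then for every $i>M$,*

$$\mathrm{IPM}_{\mathcal G}(p,\ \chi\bar u_Np_{T_i})\le CU\Big(a_{K+1}+\sum_{k=0}^Ka_kb_k\Delta_{i,k}\Big). \tag{8}$$

*Proof.* Put $t=T_i$. Inside stage $k$, let

$$y_\nu=\Pi_k(p-\chi p_t\bar u_\nu),\qquad z_\nu=\Pi_k\big(\chi(p_t-h_\nu)\bar u_{\nu-1}\big).$$

Use the same formula for $y_{\rm start}$ at the start of the stage. Assumption 3 gives $\mathrm{IPM}_{\mathcal G}(p_t,h_\nu)\le\Delta_{i,k}$. By duality and Lemma 1(3),

$$\|z_\nu\|_{q'}=\sup_{\|g\|_q\le1}\Big|\int\chi\bar u_{\nu-1}(\Pi_kg)(p_t-h_\nu)\Big|\le CUb_k\Delta_{i,k}. \tag{9}$$

Equation (6) reads $\bar u_\nu-\bar u_{\nu-1}=\Lambda^{-1}(y_{\nu-1}+z_\nu)$. Hence

$$y_\nu=(I-B_{p_t})y_{\nu-1}-B_{p_t}z_\nu,\qquad \bar u_\nu-\bar u_{\rm start}=\Lambda^{-1}B_{p_t}^{-1}(y_{\rm start}-y_\nu).$$

Fix an admissible $\rho$. Let $\zeta_k$ be the largest $\|z_\nu\|_\rho$ in stage $k$, let $r_k$ be $\|y_\nu\|_\rho$ at its end, and put $r_{K+1}=\Lambda$. Nestedness gives $\|y_{\rm start}\|_\rho\le Cr_{k+1}$. After $m$ steps, Lemma 1(4) therefore gives $\|y_\nu\|_\rho\le C\theta^mr_{k+1}+C\zeta_k$. A Neumann series also gives $\|B_{p_t}^{-1}\|_{\rho\to\rho}\le C$.

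By (4), we can choose $A$ so that $C\theta^{A_k}\le a_{k+1}/(2a_k)$. Then

$$r_k\le\frac{a_{k+1}}{2a_k}r_{k+1}+C\zeta_k,\qquad \|\bar u_\nu-\bar u_{\rm start}\|_\rho\le C(r_{k+1}+\zeta_k). \tag{10}$$

Now take $\rho=q'$. Multiplying the first inequality by $a_k$ and summing gives

$$\sum_{k\le K}a_kr_k\le\Lambda a_{K+1}+C\sum_{k\le K}a_k\zeta_k.$$

Let $Q=p-\chi p_t\bar u_N$. The second inequality, applied to the stages that follow stage $k$, gives

$$\|\Pi_kQ\|_{q'}\le r_k+C\sum_{k'<k}(r_{k'+1}+\zeta_{k'}).$$

For $g\in\mathcal G$, write $g=(g-\Pi_Kg)+\sum_k(\Pi_k-\Pi_{k-1})g$. By Lemma 1(2) and (4),

$$\Big|\int gQ\Big|\le CUa_{K+1}+C\sum_ka_k\|\Pi_kQ\|_{q'}\le CUa_{K+1}+C\sum_ka_k\zeta_k.$$

Substituting (9) proves (8). □

The weights of nearby units share data, so the variance needs a martingale argument.

**Lemma 4.** *If $\Gamma$ is large enough, then $\mathbb Ew_i^2\le2U^2$ and $\operatorname{Var}(\widehat R(f)\mid\mathbf T)\le CU^2H^2/n$.*

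*Proof.* Let $\mathcal F_e$ be generated by $\mathbf T$ and the triples $(X_{e'},Y_{e'},X'_{e'})$ with $e'\le e$. For $e\in I_\nu$, let $Z_{i,e}\in V_k$ be the bracket in (5) minus its conditional mean given $\mathcal F_{e-1}$. Subtracting (6) from (5) gives

$$u_{\nu'}-\bar u_{\nu'}=\sum_{\nu\le\nu'}\frac1{\Lambda m_{k(\nu)}}\sum_{e\in I_\nu}S_{\nu'}\cdots S_{\nu+1}Z_{i,e}. \tag{11}$$

Put $W=1+\sup_{i,\nu,x}\mathbb Eu_{i,\nu}(x)^2$, which is finite. Since $X_e$ is independent of $u_{\nu-1}$, every deterministic $\phi$ satisfies

$$\mathbb E\langle\phi,Z_{i,e}\rangle^2\le CW\|\Pi_k\phi\|_2^2. \tag{12}$$

Later stages use smaller spaces, so $S_{\nu'}\cdots S_{\nu+1}Z_{i,e}$ remains in $V_k$. Its value at $x$ is $\langle\phi,Z_{i,e}\rangle$ with $\phi=(S_{\nu'}\cdots S_{\nu+1})^*\Pi_k(x,\cdot)$, and $\|\phi\|_2^2\le C^{k+1}D_k$ by (7). Orthogonality of martingale differences in (11) gives

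$$W\le U^2+W\sum_k\frac{A_kC^{k+1}D_k}{m_k}=U^2+W\sum_k(C/\Gamma)^{k+1}.$$

For $\Gamma\ge3C$ we get $W\le2U^2$, which proves the first claim.

Next, $\mathbb E[w_iL_i\mid\mathcal F_{i-1}]=\langle\chi p_{T_i}l_{T_i},u_N\rangle$. By (11),

$$w_iL_i-\mathbb E[w_iL_i]=\big(w_iL_i-\mathbb E[w_iL_i\mid\mathcal F_{i-1}]\big)+\sum_\nu\frac1{m_{k(\nu)}}\sum_{e\in I_{i,\nu}}\langle v_{i,\nu},Z_{i,e}\rangle.$$

Sum over $i$ and group the terms by their index in the filtration. For fixed $e$ and $\nu$, at most $m_{k(\nu)}$ values of $i$ have $e\in I_{i,\nu}$. By (12) and Minkowski's inequality, we obtain at most $n$ martingale differences, each with root mean square at most $C\sqrt W\,H$. This proves the second claim. □

The crude bounds of Lemma 2 would cost logarithmic factors. When $s>\beta d$ these can be removed.

**Lemma 5.** *In cases (H) and (S), suppose $1<\lambda<s/(\beta d)$. Take $2^{sJ}\asymp n^{\beta/2}$ and $j_k=\min\{J,\lfloor\lambda j_{k-1}\rfloor+1\}$. Then $U,H\le C$ with probability at least $1-e^{-n^c}$.*

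*Proof.* The levels grow geometrically until they reach $J$. Hence

$$C^{K+1}+N\le(\log n)^C,\qquad M_k\le C(1+j_k)^C2^{dj_k}. \tag{13}$$

In particular, $M\le n^{1/2-2\kappa}$ for some constant $\kappa\in(0,1/4)$. By Chernoff's inequality, with probability at least $1-e^{-n^c}$ every full interval of a grid of mesh $n^{-1/2-\kappa}$ contains more than $M$ treatments. On this event $T_i-T_{i-M}\le2n^{-1/2-\kappa}$, so

$$b_k\Delta_{i,k}\le Cn^{-\beta\kappa}\quad\text{for all }i,k. \tag{14}$$

*Bound on $U$.* Let $k_0$ be the largest $k$ with $D_k\le n^{\beta\kappa/2}$. Geometric growth gives $K-k_0\le C$. By Lemma 2, $\|\bar u_\nu\|_\infty\le C$ throughout the stages above $k_0$.

Use (10) with $\rho=\infty$ for the remaining stages, so that $r_{k_0+1}\le C$. Since $\|z_\nu\|_\infty\le CD_k\|z_\nu\|_1$, inequalities (9), (13) and (14) give

$$\sum_{k\le k_0}\zeta_k\le(\log n)^Cn^{-\beta\kappa/2}\le1.$$

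The recursion $r_k\le r_{k+1}/2+C\zeta_k$ gives $\sum_{k\le k_0}r_k\le C$. By (10), these stages move $\bar u$ by at most $C$ in total.

*Bound on $H$.* Put $t=T_i$. The functions $v_\nu$ obey the backward recursion

$$g_N=\chi p_tl_t,\qquad v_\nu=\Lambda^{-1}\Pi_kg_\nu,\qquad g_{\nu-1}=S_\nu^*g_\nu=g_\nu-\chi h_\nu v_\nu,$$

which visits the stages in the order $0,\dots,K$. Let $g^0_\nu,v^0_\nu$ solve it with every $h_\nu$ replaced by $p_t$. Then $g_\nu^0=\chi p_tF_\nu$, where $F_N=l_t$ and $F_{\nu-1}=F_\nu-v_\nu^0$.

Use the seminorm $|F|_t^2=\int\chi p_tF^2$, which is equivalent to the $L_2$ norm on $V_K$. Let $F_k^*$ minimize it over $l_t+V_k$. Then $\Pi_k(\chi p_tF_k^*)=0$, and $|F_k^*|_t\le Ca_{k+1}$ by Lemma 1(2).

During stage $k$ we have $v_\nu^0=B_{p_t}(F_\nu-F_k^*)$, and each step multiplies $F_\nu-F_k^*\in V_k$ by $I-B_{p_t}$. Let $E_k$ be $|F_\nu|_t$ on entering the stage. At that point $|F_\nu-F_k^*|_t\le E_k$ by Pythagoras. Thus, for large $A$,

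$$E_{k+1}\le Ca_{k+1}+C\theta^{A_k}E_k\le Ca_{k+1}+\frac{a_{k+1}}{2a_k}E_k.$$

By induction $E_k\le Ca_k$. At the $m$th step of stage $k$ we therefore have $\|v_\nu^0\|_2\le Ca_k\theta^m$. These bounds are uniform in $i$ and sum to at most $C$.

It remains to compare the two recursions. They satisfy

$$g_{\nu-1}-g^0_{\nu-1}=S_\nu^*(g_\nu-g_\nu^0)+\chi(p_t-h_\nu)v_\nu^0.$$

For $\phi=v_\nu-v_\nu^0$, it follows that

$$\|\phi\|_2^2=\Lambda^{-1}\sum_{\nu'>\nu}\int\chi\,(S_{\nu'-1}\cdots S_{\nu+1}\phi)\,v^0_{\nu'}\,(p_t-h_{\nu'}).$$

By (7) with $\rho=1$ and duality, all $v_\nu$ and $v_\nu^0$ are bounded by $C^{K+1}$. Now (7) with $\rho=\infty$, Lemma 1(3) and (14) give $\|\phi\|_2^2\le(\log n)^Cn^{-\beta\kappa}$, uniformly in $i$ and $\nu$. Since $N\le(\log n)^C$, these differences contribute $o(1)$ to $H$. □

**Theorem 1.** *The levels $j_k$ can be chosen so that, for every distribution and hypothesis satisfying Assumptions 1–3,*

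$$\big(\mathbb E[(\widehat R(f)-R(f))^2]\big)^{1/2}\le C\Psi_n,$$

*where*

$$\Psi_n=\begin{cases}n^{-\beta/2}&\text{(H), (S) with } s>\beta d,\\ n^{-\beta/2}\,e^{C\sqrt{\log n}}&\text{(H), (S) with } s=\beta d,\\ n^{-\beta s/(s+\beta d)}(\log n)^C&\text{(H), (S) with } s<\beta d,\\ n^{-\beta/2}\,e^{C\log n/\log\log n}&\text{(G).}\end{cases}$$

*Proof.* The average $n^{-1}\sum_i\epsilon(f_{T_i})$ is within $n^{-1/2}$ of $R(f)$ in root mean square. Omitting its first $M$ terms costs at most $M/n$. For $i>M$, Assumption 1 shows that (8) bounds $|\mathbb E[w_iL_i\mid\mathbf T]-\epsilon(f_{T_i})|$.

Since $\varpi\ge\Lambda^{-1}$, the gap $T_i-T_{i-m}$ is at most $\Lambda$ times a $\mathrm{Beta}(m,n+1-m)$ variable. Hence $(\mathbb E\Delta_{i,k}^2)^{1/2}\le C(M_k/n)^\beta$. If $U\le U_*$ and $H\le H_*$, Lemmas 3 and 4 bound the root mean squared error by

$$C\Big[\frac{U_*H_*}{\sqrt n}+\frac Mn+U_*a_{K+1}+U_*\sum_ka_kb_k\Big(\frac{M_k}n\Big)^\beta\Big]. \tag{15}$$

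*Case $s>\beta d$.* Use the levels of Lemma 5. Its exceptional event is negligible, because Lemma 2 gives bounds polynomial in $n$ there. We may therefore take $U_*,H_*\le C$. By (13),

$$\sum_ka_kM_k^\beta\le C+C\sum_{k\ge1}(1+j_{k-1})^C2^{-(s-\lambda\beta d)j_{k-1}}\le C.$$

Thus (15) is at most $C(n^{-1/2}+2^{-sJ}+2^{sJ}n^{-\beta})\le Cn^{-\beta/2}$.

In the other cases we use Lemma 2 and $M_k\le C^{K+1}(1+J)^2D_k$.

*Case $s<\beta d$.* Take $2^J\asymp n^{\beta/(s+\beta d)}$, and define the levels downward by

$$J-j_{k-1}=\min\{J,\ \lfloor(\beta d/s)(J-j_k)\rfloor+1\}.$$

Then $K\le C\log J$ and $a_kb_kD_k^\beta\le C2^{\beta dJ}$. So (15) is at most $(\log n)^C(n^{-1/2}+2^{-sJ}+2^{\beta dJ}n^{-\beta})$, which is the stated rate.

*Case $s=\beta d$.* Take the same $J$ and $j_k=\min\{J,k\lceil\sqrt J\rceil\}$. Then $K\le\sqrt J+1$ and $a_kb_kD_k^\beta\le C2^{s(J+\sqrt J)}$. Substituting in (15) gives the stated rate.

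*Case (G).* Let $K$ be the largest integer with $K!\le n^\beta$, so that $K\le C\log n/\log\log n$. Then $M\le C^{K+1}$, $a_{K+1}\le C^{K+1}n^{-\beta/2}$ and $a_kb_k\le C^{K+1}n^{\beta/2}$. So (15) is at most $C^{K+1}n^{-\beta/2}$. □

### B.1 Uniform bound and ADRF error in finite samples

We use the median-of-means device [20] to cover hypotheses fitted on the same sample. Let $\mathcal H$ be a class whose members satisfy Assumption 1. Suppose that the loss functions of $\mathcal N$ of its members form a $1/n$-net, in supremum norm, for the loss functions of $\mathcal H$.

For $\xi\in(0,1)$, let $G$ be the smallest odd integer at least $8\log(\mathcal N/\xi)$, and suppose $n'=\lfloor n/G\rfloor$ is sufficiently large. Compute $\widehat R(f)$ on $G$ disjoint groups of $2n'$ units, and let $\widetilde R(f)$ be the median.

For the ADRF, put $\mu(t,x)=\mathbb E[Y^t\mid X=x]$, $\mu(t)=\mathbb E\mu(t,X)$ and $\hat\mu(t)=\mathbb Ef_t(X)$. Let $\mathrm{EMSE}=\mathbb E_T(\hat\mu(T)-\mu(T))^2$.

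**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\xi$,*

$$\sup_{f\in\mathcal H}|\widetilde R(f)-R(f)|\le C\Psi_{n'}. \tag{16}$$

*For squared loss, let $\bar\sigma=\int\mathbb E(Y^t-\mu(t,X))^2\,\varpi(t)\,dt$. On the same event, every $f\in\mathcal H$ satisfies*

$$\mathrm{EMSE}\le\widetilde R(f)-\bar\sigma+C\Psi_{n'}.$$

*If $\mu(\cdot,\cdot)\in\mathcal H$, any minimizer of $\widetilde R$ has $\mathrm{EMSE}\le2C\Psi_{n'}$.*

*Proof.* Fix a member $f'$ of the net. Call a group good if $|\widehat R(f')-R(f')|\le C\Psi_{n'}$ and $\sum_i|w_i|/n'\le C\sqrt{n'}$. Every choice of levels in Theorem 1 has $U\le C\sqrt{n'}$. By Theorem 1, Lemma 4 and Markov's inequality, each group is good with probability at least $3/4$.

By Hoeffding's inequality, more than half of the groups are good except with probability $e^{-G/8}$. On a good group, every $f$ approximated by $f'$ has error at most $C\Psi_{n'}+C\sqrt{n'}/n\le C\Psi_{n'}$. A union bound over the net proves (16).

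As in Theorem 1 of [3], Jensen's inequality gives

$$\mathrm{EMSE}\le\iint(f_t(x)-\mu(t,x))^2p(x)\varpi(t)\,dx\,dt=R(f)-\bar\sigma.$$

The remaining claims follow from (16) and $R(\mu(\cdot,\cdot))=\bar\sigma$. □

### B.2 Minimax lower bound

Take $f\equiv0$, squared loss and $Y\in\{0,1\}$, so that $l_t(x)=P(Y=1\mid X=x,T=t)$. Let $\mathcal P$ be the set of such laws satisfying Assumptions 1–3. From now on, $N$ counts cells, $m_j\in[0,1]$ are parameters, and $\kappa\le1/8$ is a small positive constant.

**Lemma 6.** *Let $\phi$ be a fixed function on a probability space, with $|\phi|\le1$ and $\|\phi\|_2>0$. Put $F(z)=\int(1+\kappa z\phi)^{-1}$. Let $N\ge ne^{\sqrt{\log n}}$, and let $\{P_m:m\in[0,1]^N\}\subset\mathcal P$ satisfy the following conditions.*

1. *The sample space has $N$ disjoint cells whose probabilities are at most $1/N$ and do not depend on $m$.*
2. *On cell $j$, $P_m$ is an affine function of $m_j$ alone. Outside the cells, it does not depend on $m$.*
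3. *For some $R_0$ and $\tau>0$, $|R(P_m)-R_0-\tau N^{-1}\sum_jF(m_j)|\le\tau n^{-c}$ for all $m$.*

*Then every estimator based on $2n$ units has worst-case mean absolute error at least $\tau e^{-C\sqrt{\log n}}$.*

*Proof.* Let $\ell=2\lceil\sqrt{\log n}\rceil$. Define two priors with mass $2^{1-\ell}\binom\ell k$ at $k/\ell$, one on even $k$ and one on odd $k$. Their difference is a multiple of an $\ell$th finite difference, so their moments agree up to order $\ell-1$. Their means of $F$ differ by $2^{1-\ell}\ell^{-\ell}F^{(\ell)}(z)$ for some $z\in[0,1]$. Since $\ell$ is even,

$$F^{(\ell)}(z)=\ell!\int\frac{(\kappa\phi)^\ell}{(1+\kappa z\phi)^{\ell+1}}\ge\ell!\,2^{-\ell-1}(\kappa\|\phi\|_2)^\ell.$$

The two means therefore differ by at least $e^{-C\ell}$.

Draw the $m_j$ independently from one prior or from the other. Given the allocation of units to cells, the likelihood is a product of polynomials in the $m_j$, with degrees at most the cell counts. The two mixtures thus coincide unless some cell has at least $\ell$ units. That event has probability at most $N(2n/N)^\ell=o(1)$.

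By Chebyshev's inequality and condition 3, $R$ concentrates under the two priors around values at least $\tau e^{-C\ell}$ apart, with fluctuations of smaller order. Any test between the mixtures has average error $1/2-o(1)$. Thresholding an estimator at the midpoint of the two values proves the claim. □

The following functions are used for cases (H) and (S) in both remaining proofs. Fix a nonzero $\psi_0\in C_c^\infty((0,1)^d)$, with $|\psi_0|\le1$, that is orthogonal to all polynomials of degree at most $\lfloor s\rfloor+2$. A multiple of a high derivative of a bump function will do. Put

$$\psi(x)=\psi_0(2^Jx\bmod1),\qquad \eta=2^{-sJ}.$$

If $v$ is affine on each cube of level $J$, then $v\psi\perp\mathcal V_J$. Hence (2) gives

$$\sup_{g\in\mathcal G}\Big|\int gv\psi\Big|\le C\eta\|v\|_\infty. \tag{17}$$

Let $\vartheta_t$ equal $\kappa$ on $[0,1/3]$, equal $-\kappa$ on $[2/3,1]$, and be linear in between.

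**Theorem 3.** *Let $\mathfrak M_n=\inf_{\check R}\sup_{P\in\mathcal P}\mathbb E_P|\check R-R(P)|$, where the infimum is over all estimators based on $2n$ units. In all three cases $\mathfrak M_n\ge cn^{-1/2}$. In cases (H) and (S),*

$$\mathfrak M_n\ge n^{-\min\{\beta/2,\ \beta s/(s+\beta d)\}}\,e^{-C\sqrt{\log n}}.$$

*Proof.* For the first claim, let $X$ and $T$ be independent and uniform. Fix $g_0\in\mathcal G$ with values in $[c,1/2]$, and compare $l_t=g_0/2$ with $l_t=(1/2+\kappa n^{-1/2})g_0$. The sample laws have Kullback–Leibler divergence at most $C\kappa^2$, so Le Cam's two-point method [21] applies.

For the second claim we apply Lemma 6 to two families.

*The exponent $\beta s/(s+\beta d)$.* Let $T$ be uniform, and split $[0,1]$ into $N_0=\lceil\eta^{-1/\beta}\rceil$ equal intervals. The cells are the products of these intervals with the cubes of level $J$, so $N=N_02^{dJ}$. Choose the smallest $J$ with $N\ge ne^{\sqrt{\log n}}$. On cell $j$, put

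$$p_t(x)=1+\kappa m_j\sin(2\pi N_0t)\,\psi(x),\qquad l_t=\kappa(1+\eta/p_t).$$

Each $p_t$ is a density, $p\equiv1$, and each cell has probability $1/N$. For small $\kappa$, Assumption 2 holds and (3) gives $l_t\in\mathcal G$. The sine vanishes at the interval endpoints, so (17) gives

$$\mathrm{IPM}_{\mathcal G}(p_t,p_{t'})\le C\kappa\eta(N_0|t-t'|)^\beta\le\alpha|t-t'|^\beta.$$

Both $p_t$ and $p_tl_t$ are affine in $m_j$. Moreover, $R=\kappa+\kappa\eta N^{-1}\sum_jF(m_j)$ with $\phi(t,x)=\sin(2\pi t)\psi_0(x)$. Lemma 6 applies with $\tau\asymp\eta\asymp N^{-\beta s/(s+\beta d)}$.

*The exponent $\beta/2$.* Let $N=\lceil ne^{\sqrt{\log n}}\rceil$, and choose $J$ so that $\eta\asymp N^{-\beta/2}$. The cells are determined by splitting the treatment range $[0,1/3]$ into $N$ equal intervals. Set $\varpi(t)=1+\kappa m_j\sin(6\pi Nt)$ on interval $j$, and $\varpi=1$ elsewhere. Put

$$\delta_t=\eta\Big(\frac1{\varpi(t)}-1\Big),\qquad p_t=1+(\vartheta_t+\delta_t)\psi,\qquad l_t=\frac\kappa{\varpi(t)}\Big(1-\frac{\delta_t\psi}{p_t}\Big).$$

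Then

$$\varpi p_t=\varpi(1+\vartheta_t\psi)+\eta(1-\varpi)\psi,\qquad \varpi p_tl_t=\kappa(1+\vartheta_t\psi).$$

So the law on cell $j$ is affine in $m_j$, each cell has probability $1/(3N)$, and $p\equiv1$. Since $|\delta_t|\le\eta$, (3) gives $l_t\in\mathcal G$ for small $\kappa$. Assumption 2 holds, and (17) gives

$$\mathrm{IPM}_{\mathcal G}(p_t,p_{t'})\le C\kappa(1+\eta^2N^\beta)|t-t'|^\beta\le\alpha|t-t'|^\beta.$$

Finally, let

$$c_*=-\int\frac{\psi_0}{1+\kappa\psi_0}=\kappa\int\frac{\psi_0^2}{1+\kappa\psi_0}>0.$$

With $\phi(t)=\sin(2\pi t)$,

$$R=\kappa-\kappa\iint\frac{\delta_t\psi}{p_t}\,dx\,dt=\kappa+\frac{\kappa c_*\eta}{3N}\sum_j\big(F(m_j)-1\big)+O(\eta^2).$$

Lemma 6 applies with $\tau\asymp N^{-\beta/2}$. □

### B.3 Lower bound for the IPM term

The remainder in (1) is an upper bound on $\mathrm{IPM}_{max}=\sup_{t'}\mathrm{IPM}_{\mathcal G}(p_{t'},p_t^w)$, where $p_t^w$ is the re-weighted density. Since $p$ is a mixture of the $p_{t'}$, this is at least $\mathrm{IPM}_{\mathcal G}(p,p_t^w)$. We bound the smaller quantity from below, even when an oracle rescales the weights at each treatment.

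**Theorem 4.** *In cases (H) and (S), let $\hat w_t(x)$ be any weight function computed from $2n$ units and integrable in $x$. Then*

$$\sup_{P\in\mathcal P}\mathbb E_P\int\inf_{\lambda\in\mathbb R}\mathrm{IPM}_{\mathcal G}(p,\ \lambda\hat w_tp_t)\,\varpi(t)\,dt\ \ge\ cn^{-\beta/(2\beta+2)}.$$

*For $\beta=1$ the right side is $cn^{-1/4}$, for every $s$.*

*Proof.* Let $T$ be uniform and $Y=0$. Choose $J$ so that $\eta\asymp n^{-\beta/(2\beta+2)}$, and split $[0,1/3]$ into $N=\lceil\eta^{-2/\beta}\rceil$ equal intervals. Let $\varphi(x)=x_1-1/2$ and $\delta_t=\kappa\eta\sin(6\pi Nt)$. On each interval choose one of

$$p_t^\pm=1+\vartheta_t\psi\pm\delta_t\varphi\psi,$$

and put $p_t=1+\vartheta_t\psi$ for $t>1/3$. Then $p\equiv1$. By (17) and $\eta^2N^\beta\le C$, all these laws lie in $\mathcal P$ for small $\kappa$.

Changing one sign gives a Kullback–Leibler divergence between sample laws of at most $Cn\kappa^2\eta^2/N\le C\kappa^2$. Their total variation distance is therefore at most $1/2$.

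We claim that for $t\le1/3$, any integrable $w$ and any scalars $\lambda^\pm$,

$$D:=\max_\pm\mathrm{IPM}_{\mathcal G}(1,\ \lambda^\pm wp_t^\pm)\ge c|\delta_t|. \tag{18}$$

We may assume that $D$ is below a small constant. Testing against a constant function then shows $\lambda^+\ne0$. Put

$$\lambda=\lambda^-/\lambda^+,\qquad \varrho=p_t^-/p_t^+=1-2\delta_t\varphi\psi/p_t^+.$$

For $g\in\{1,\varphi\}$, both $g$ and $g\varrho$ lie in $C\mathcal G$, by (3) and $|\delta_t|\le\eta$. Since $\lambda^-wp_t^-=\lambda\varrho\cdot\lambda^+wp_t^+$, we obtain

$$\Big|\int g-\lambda\int g\varrho\Big|\le C(1+|\lambda|)D.$$

Taking $g=1$ and using $\int\varrho=1+O(\eta)$ gives $1/2\le\lambda\le2$. Taking $g=\varphi$ then gives $|\int\varphi\varrho|\le CD$. On the other hand, $\int\varphi=\int\varphi^2\psi=0$, so

$$\Big|\int\varphi\varrho\Big|=2|\delta_t|\int\frac{\varphi^2\psi^2(\kappa+\delta_t\varphi)}{p_t^+}\ge c|\delta_t|.$$

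This proves (18).

Now average over all sign vectors, as in Assouad's method [21]. For $t$ in interval $j$, pair the vectors that differ only in sign $j$. By (18) and the total variation bound, the averaged expected IPM at $t$ is at least $c|\delta_t|$. Integrating over $t\in[0,1/3]$ gives $c\eta$. □

## References

[1] U. Shalit, F. D. Johansson, and D. Sontag. Estimating individual treatment effect: Generalization bounds and algorithms. *ICML*, 2017.

[2] F. D. Johansson, U. Shalit, N. Kallus, and D. Sontag. Generalization bounds and representation learning for estimation of potential outcomes and causal effects. *JMLR*, 23(166), 2022.

[3] X. Wang, S. Lyu, X. Wu, T. Wu, and H. Chen. Generalization bounds for estimating causal effects of continuous treatments. *NeurIPS*, 2022.

[4] A. Bellot, A. Dhir, and G. Prando. Generalization bounds and algorithms for estimating conditional average treatment effect of dosage. arXiv:2205.14692, 2022.

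[5] G. Martinet. A balancing weight framework for estimating the causal effect of general treatments. arXiv:2002.11276, 2020.

[6] J. D. Huling, N. Greifer, and G. Chen. Independence weights for causal inference with continuous treatments. arXiv:2107.07086, 2021.

[7] A. Kazemi and M. Ester. Adversarially balanced representation for continuous treatment effect estimation. arXiv:2312.10570, 2023.

[8] S.-J. Kim and K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410, 2026.

[9] S. Sengupta and K. Imai. Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186, 2026.

[10] T. Kanamori, S. Hido, and M. Sugiyama. A least-squares approach to direct importance estimation. *JMLR*, 10, 2009.

[11] Y.-J. Zhang, Z.-Y. Zhang, P. Zhao, and M. Sugiyama. Adapting to continuous covariate shift via online density ratio estimation. arXiv:2302.02552, 2023.

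[12] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

[13] W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

[14] W. Hackbusch. *Multi-Grid Methods and Applications*. Springer, 1985.

[15] H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 13, 2004.

[16] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[17] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[18] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34, 1980.

[19] R. A. Adams and J. J. F. Fournier. *Sobolev Spaces*, second edition. Academic Press, 2003.

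[20] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
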